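# An Integral Test for Strong Convergence of the Multipliers in Duality Algorithms for Bingham Pipe Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Moudafi's extension of the Bermúdez–Moreno algorithm, the multipliers converge weakly. For Bingham pipe flow and its analogues in dimension $d\ge2$, we determine the regularity of the data that makes this convergence strong. Write the force as $-\operatorname{div}F$, let $1<p<\infty$, and let $\omega$ be a concave modulus of continuity. Started at zero, the multipliers converge strongly for all $F\in L^2\cap L^p$ with $L^p$ modulus $O(\omega)$ if and only if $\int_0^1\omega(t)t^{-1-1/p}dt<\infty$. In particular, they do so for all forces in $H^{-s}$ if and only if $s<1/2$. When the integral diverges, the distance to the set of multipliers can stay above any prescribed proper fraction of its initial value. For unit viscosity, the same test governs the alternating direction method and FISTA.

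**AMS subject classification:** Primary, 65K15, 49M29; Secondary, 47H05, 76A05.

**Keywords.** Variational inequalities, Uzawa algorithm, strong convergence, total variation.

## 1 Introduction and preliminaries

In [18], Moudafi extended the algorithm of Bermúdez and Moreno [5] to the inclusion

$$g\in Au+BT(B^*u),\tag{1.1}$$

where $A,T$ are maximal monotone, $A$ is strongly monotone and $B:E\to V$ is bounded and linear. When (1.1) is solvable, his theorem gives strong convergence of the primal iterates and weak convergence of the multipliers. We ask how far the second conclusion can be improved.

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded and open, and let $N$ be a norm on $\mathbb R^d$, normalized by $N\le|\cdot|$. We take

$$V=H_0^1(\Omega),\quad E=L^2(\Omega;\mathbb R^d),\quad B^*=\nabla,\quad T=\partial\phi,\quad \phi(q)=\int_\Omega N(q),\quad Au=B\,a(\cdot,\nabla u),$$

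with $\|u\|_V=\|\nabla u\|_E$. The function $a(x,\xi)$ is measurable in $x$ and vanishes at $\xi=0$. In $\xi$ it is $\alpha$-strongly monotone and $\alpha'$-Lipschitz. Three cases should be kept in mind.

i) For $d=2$, $a(x,\xi)=\xi$ and $N=|\cdot|$, problem (1.1) describes Bingham flow in a pipe. If $g=BF$, the force is $-\operatorname{div}F$. The multiplier is the plastic stress.

ii) The $\ell^1$ and Euclidean norms lead to the soft and coupled shrinkage rules of [18, Section 3].

iii) A general $a$ allows a nonlinear, heterogeneous viscosity, and $A$ need not have a potential.

In case i), the classical analysis also gives only weak convergence of the stresses [10, 12]. For general convex sets, Hundal [16] showed that alternating projections may fail to converge strongly. There are now related examples for Douglas–Rachford splitting [8, 9], Cesàro means [3] and FISTA [21]. They use cones designed for the purpose. Sufficient conditions for strong convergence with a cone and an affine space of finite codimension are given in [6].

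Here the operators are fixed, and only $g$ may be chosen. Let $1\le p<\infty$. Let $\omega$ be continuous and concave on $[0,\infty)$, positive except for $\omega(0)=0$, and constant on $[1,\infty)$. Denote by $\Lambda=\Lambda_p^\omega$ the Banach space of vector fields on $\mathbb R^d$ with

$$\|F\|_\Lambda=\|F\|_2+\|F\|_p+\sup_{h\ne0}\frac{\|F(\cdot+h)-F\|_p}{\omega(|h|)}<\infty .$$

We prove that, if $N$ is differentiable away from the origin, the multipliers started at zero converge strongly for every $g=BF$ with $F\in\Lambda$ exactly when

$$\int_0^1\frac{\omega(t)}{t^{1+1/p}}\,dt<\infty\quad(p>1),\qquad\qquad \omega(t)=O(t)\quad(p=1).\tag{1.2}$$

Necessity holds for every norm $N$. For every norm, the data that give only weak convergence are also dense in $V$.

Several ideas are borrowed. The counterexample uses successive quarter turns with little loss, as in [16], and the localized plane waves of convex integration (see [13]). We force the turns by thin walls that block flux in one direction. Such walls have small norm in $\Lambda$ when (1.2) fails. The converse uses Lipschitz truncation [1], a pointwise inequality of the type in [15], Visintin's argument at extreme points [20], and a reflection suggested by the theory of odd nonexpansive maps [2]. A related local analysis of total variation multipliers appears in [11].

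We use the notation

$$Z=\partial N(0),\qquad \varrho(z)=\operatorname{dist}(z,\mathbb R^d\setminus Z),\qquad K=\{y\in E:\ y(x)\in Z\text{ a.e.}\}.$$

The set $Z$ is the dual unit ball, and it lies in the Euclidean unit ball. It is strictly convex exactly when $N$ is differentiable away from $0$. We have $y\in T(q)$ if and only if $y\in K$ and $\langle y,q\rangle=\phi(q)$. Also, $By=0$ means that $\operatorname{div}y=0$ in $\Omega$.

Since $\phi$ is continuous, $BTB^*=\partial(\phi\circ B^*)$. Hence (1.1) has a unique solution $u(g)$, which depends continuously on $g$. Finally, $B_r(x)$ denotes an open ball and $\mathcal M$ the uncentered maximal operator. Vitali's covering lemma gives, for $0\le j\in L^1(\mathbb R^d)$,

$$L\,|\{\mathcal Mj>L\}|\le3^d\int_{\{\mathcal Mj>L\}}j .\tag{1.3}$$

## 2 The main results

Since $\langle y,\nabla u\rangle$ depends on $y$ only through $By$, the multipliers of (1.1) form the set

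$$Y(g)=\{y\in K:\ By=g-Au(g)\}.$$

If $g_k\to g$, every weak cluster point of a sequence $y^k\in Y(g_k)$ lies in $Y(g)$. As $K$ is weakly compact, $(y,g)\mapsto\operatorname{dist}(y,Y(g))$ is lower semicontinuous.

With $y_0\in E$ fixed and $0<1/\lambda<2\alpha$, the algorithm of [18] reads

$$\begin{cases}u_n=A^{-1}(g-By_n),\\ y_{n+1}=P_K(y_n+\lambda^{-1}\nabla u_n).\end{cases}\tag{2.1}$$

We need only a few of its properties. A *dissipative method* is a sequence of continuous maps $y_n,z_n:V\to E$ and $e_n:V\to[0,\infty)$ such that, for each $g$:

(a) $\mathcal E_n(y):=\|z_n-y\|^2+e_n$ is nonincreasing in $n$ for every $y\in Y(g)$;

(b) $\operatorname{dist}(y_n,\operatorname{conv}\{z_k:k\ge m\})\to0$ as $n\to\infty$, for every $m$;

(c) $y_n\in K$ for $n\ge1$, and $By_n\to g-Au(g)$.

The method *starts at zero* if $z_0=0$ and $e_0=0$ when $g=0$. Algorithm (2.1) is dissipative with $z_n=y_n$ and $e_n=0$, since for $y\in Y(g)$

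$$\|y_{n+1}-y\|^2\le\|y_n-y\|^2-\lambda^{-1}(2\alpha-\lambda^{-1})\|u_n-u(g)\|^2 .$$

For any dissipative method, $y_n$ converges weakly to a point of $Y(g)$. Indeed, by (c) its weak cluster points lie in $Y(g)$. If $y,y'$ are two of them, then $\langle z_n,y-y'\rangle$ converges by (a). By (b) so does $\langle y_n,y-y'\rangle$, whence $y=y'$. For FISTA, an argument of this kind is due to [7, 17].

The counterexample rests on four lemmas.

**Lemma 2.1** *Let $\nu\ne0$ and $\psi\in C_c^\infty(\mathbb R^d;\mathbb R^d)$, with $\psi\cdot\nu=0$. For every smooth $\ell$-periodic function $s$ of mean zero there is a smooth divergence-free field $W$, supported in $\operatorname{supp}\psi$, such that*
$$|W(x)-s(x\cdot\nu)\psi(x)|\le C(\nu,\psi)\int_0^\ell|s| .$$

*Proof.* Choose $\zeta$ with $\zeta\cdot\nu=1$. Put $S(t)=\int_0^ts$ and $\Psi=S(x\cdot\nu)\psi$. The field $W=\partial_\zeta\Psi-(\operatorname{div}\Psi)\zeta$ is divergence-free and equals $s\psi+S(\partial_\zeta\psi-(\operatorname{div}\psi)\zeta)$. ∎

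In the next three lemmas, assume that (1.2) fails and fix a dissipative method. Fix also an open set $D\Subset\Omega$, a datum $g_*$ and $b\in Y(g_*)$ such that $\nabla u(g_*)=0$ and $b=0$ on $D$. Let $X$ be the closed subspace of $\Lambda$ of fields vanishing outside $D$. For $F\in X$, the symbols $Y[F]$, $y_n[F]$, and so on refer to the datum $g_*+BF$.

We call $q$ *admissible for* $F$ if

$$q-b\in C_c^\infty(D;\mathbb R^d),\qquad q(D)\subset\operatorname{int}Z,\qquad B(q-b)=BF .$$

In this case $q\in T(\nabla u(g_*))$. Consequently $u(g_*+BF)=u(g_*)$ and $q\in Y[F]$.

**Lemma 2.2** *Let $q_1,\dots,q_m$ be admissible for $F$, let $h\in C_c^\infty(D;\mathbb R^d)$ and let $\eta>0$. There are $F'\in X$ and fields $q_j'$ admissible for $F'$ such that $\|F'-F\|_\Lambda<\eta$, $\|q_j'-q_j\|<\eta$ and*

$$\langle y,h\rangle\ge\int_D\min_j(q_j\cdot h)-\eta\qquad\text{for all }y\in Y[F'].\tag{2.2}$$

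*Proof.* Both sides of (2.2) are $1$-Lipschitz in $h\in L^1$. So we may assume that $h$ is a finite sum of terms $\varphi\nu$ with disjoint supports, where $0\le\varphi\in C_c^\infty(D)$ and $N(\nu)=1$. For each term choose $\chi\in C_c^\infty(D;[0,1])$ equal to $1$ on $\operatorname{supp}\varphi$, again with disjoint supports. The modifications and estimates below take place in $\operatorname{supp}\chi$, so it suffices to treat one term.

Take $\zeta\in Z$ with $\zeta\cdot\nu=1$, and a small $\gamma>0$ such that $q_j(D)\subset(1-2\gamma)Z$ for all $j$. Choose a smooth function $\mu$ with
$$\min_jq_j\cdot\nu-\gamma\le\mu\le\min_jq_j\cdot\nu\quad\text{on }D.$$
Then $0\le q_j\cdot\nu-\mu\le2-3\gamma$, and therefore

$$t_j:=(q_j\cdot\nu-\mu-1+\gamma)\zeta\in(1-\gamma)Z .$$

Let $\theta$ be a smooth $\ell$-periodic function with values in $[0,1]$, equal to $1$ near $0$, and of mean $\bar\theta$. Periodic functions will be evaluated at $x\cdot\nu$. Let $W_j$ be given by Lemma 2.1 for $s=\theta-\bar\theta$ and $\psi=\chi((q_j\cdot\nu)\zeta-q_j)$. Set

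$$w=-\theta\chi(\mu+1-\gamma)\zeta,\qquad F'=F+w,\qquad q_j'=q_j+w+W_j .$$

Then $B(q_j'-b)=BF'$ and

$$q_j'=(1-\theta\chi)q_j+\theta\chi t_j+r_j,\qquad\|r_j\|_\infty\le C\bar\theta .$$

For fixed $\ell$ and small $\bar\theta$, the field $r_j$ takes values in $\frac\gamma2Z$. Hence $q_j'$ is admissible for $F'$. Moreover, $\|q_j'-q_j\|$, $\|w\|_2$ and $\|w\|_p$ tend to $0$ with $\bar\theta$.

Next we prove (2.2). Let $\kappa\ge0$ be smooth and $\ell$-periodic, of mean $1$, and vanishing outside $\{\theta=1\}$. The primitive $H(t)=\int_0^t(\kappa-1)$ satisfies $|H|\le\ell$. For $y\in Y[F']$, the field $y-q_1'$ is divergence-free and bounded by $2$. Testing it with $H\varphi$ gives

$$\int\varphi\,(y-q_1')\cdot\nu\ge\int\kappa\varphi\,(y-q_1')\cdot\nu-2\ell\|\nabla\varphi\|_1 .$$

Where $\kappa\varphi\ne0$ we have $q_1'=t_1+r_1$ and $y\cdot\nu\ge-1$. Thus $(y-q_1')\cdot\nu\ge\beta:=\mu-q_1\cdot\nu-2\gamma$ there. Since $\int(\kappa-1)\varphi\beta=-\int H\,\partial_\zeta(\varphi\beta)$, we obtain

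$$\langle y,h\rangle\ge\int\varphi\min_j(q_j\cdot\nu)-3\gamma\|\varphi\|_1-\ell\big(2\|\nabla\varphi\|_1+\|\nabla(\varphi\beta)\|_1\big)-\|h\|\,\|q_1'-q_1\| .$$

This gives (2.2) if we take first $\gamma$, then $\ell$, and then $\bar\theta$ small.

It remains to choose $\theta$ so that $w$ is small in $\Lambda$. The piecewise linear interpolant of $\omega$ at the points $2^{-k}$ lies between $\omega/2$ and $\omega$. By concavity it equals $\sum_{k\ge0}m_k\min(t,2^{-k})$ with $m_k\ge0$. The failure of (1.2) implies

$$\sum_km_k2^{-k(1-1/p)}=\infty .$$

For $p>1$ this follows from $\int_0^\infty\min(t,s)t^{-1-1/p}dt=c_ps^{1-1/p}$. For $p=1$ it follows from $\omega(t)/t\to\infty$.

Fix a smooth bump with values in $[0,1]$ that equals $1$ near $0$. For large $k$, compress it by the factor $2^k$ and periodize it. Call the result $\theta_k$, and let $w_k$ be the corresponding $w$. We have $\|w_k\|_p\le C2^{-k/p}$ and $\|\nabla w_k\|_p\le C2^{k(1-1/p)}$, so

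$$\|w_k(\cdot+\xi)-w_k\|_p\le C2^{k(1-1/p)}\min(|\xi|,2^{-k}).$$

Take the convex combination

$$\theta=\frac1\Sigma\sum_{k=k_1}^{k_2}m_k2^{-k(1-1/p)}\theta_k,\qquad \Sigma=\sum_{k=k_1}^{k_2}m_k2^{-k(1-1/p)} .$$

Then $\bar\theta\le C2^{-k_1}$ and $\|w(\cdot+\xi)-w\|_p\le C\omega(|\xi|)/\Sigma$. It suffices to take $k_1$, and then $k_2$, large. ∎

These walls can lead the method along a prescribed path, with a loss that is quadratic in the steps.

**Lemma 2.3** *Let $q_0,\dots,q_{M+1}$ be admissible for $F$, and put $h_i=q_{i+1}-q_i$. Suppose that*

$$(q_j-q_i)\cdot h_i\ge-\tau\ \text{ on }D\qquad(0\le i<M,\ i\le j\le M+1).\tag{2.3}$$

*For every $n$ and $\eta>0$ there are $n'>n$, $F'\in X$ and fields $q_M',q_{M+1}'$ admissible for $F'$ such that $\|F'-F\|_\Lambda<\eta$, $\|q_j'-q_j\|<\eta$ and*

$$\mathcal E_{n'}[F'](q_M')\le\mathcal E_n[F](q_0)+\sum_{i<M}\|h_i\|^2+2M\tau|D|+\eta .$$

*Proof.* Let $\varepsilon>0$ be small. The constants in $O(\varepsilon)$ will depend only on the given data. Start from $F_0=F$, $n_0=n$ and $q_j^0=q_j$. Suppose that we have $F_i$, $n_i$ and fields $q_j^i$, $j\ge i$, admissible for $F_i$, with $\|q_j^i-q_j\|\le i\varepsilon$. Put $R_i=\mathcal E_{n_i}[F_i](q_i)$.

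Apply Lemma 2.2 to these fields and to $h_i$, obtaining $F_{i+1}$ and $q_j^{i+1}$. Use a tolerance below $\varepsilon$, and so small that $\mathcal E_{n_i}[F_{i+1}](q_i)\le R_i+\varepsilon$. This is possible because the method is continuous in the datum. By (2.2) and (2.3),

$$\langle y-q_i,h_i\rangle\ge-\tau|D|-O(\varepsilon)\qquad(y\in Y[F_{i+1}]).$$

By (b), the weak limit of $y_k[F_{i+1}]$ lies in the closed convex hull of $\{z_k[F_{i+1}]:k>n_i\}$. Hence, for some $n_{i+1}>n_i$, the point $z=z_{n_{i+1}}[F_{i+1}]$ satisfies the same inequality up to another $\varepsilon$.

Now use (a) at the multiplier $q_i^{i+1}$. Since $\mathcal E^{1/2}$ is $1$-Lipschitz in its argument,

$$\begin{aligned}R_{i+1}&=\mathcal E_{n_{i+1}}[F_{i+1}](q_i)-2\langle z-q_i,h_i\rangle+\|h_i\|^2\\&\le\big((R_i+\varepsilon)^{1/2}+O(\varepsilon)\big)^2+2\tau|D|+\|h_i\|^2+O(\varepsilon).\end{aligned}$$

The lemma follows after $M$ steps if $\varepsilon$ is small enough. ∎

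Fix $0<\delta<\rho$. A *configuration* is a quadruple $(F,c,v,n)$ such that $c$ and $c+v$ are admissible for $F$ and

$$\mathcal E_n[F](c+v)<\delta^2,\qquad\|v\|_{L^2(U)}>\rho,\quad\text{where }U=\{x\in D:|v|<\varrho(c)\}.\tag{2.4}$$

If $U=D$, the second condition persists under small changes of $(c,v)$ in $E\times E$, by convergence in measure.

**Lemma 2.4** *Let $(F,c,v,n)$ be a configuration and let $\eta>0$. There is $F_\infty\in X$ such that $\|F_\infty-F\|_\Lambda<\eta$, $u(g_*+BF_\infty)=u(g_*)$, $\operatorname{dist}(c,Y[F_\infty])<\eta$ and*
$$\limsup_k\operatorname{dist}(y_k[F_\infty],Y[F_\infty])\ge\rho-\delta .$$

*Proof.* By (a) and (b), we may increase $n$ so that $\|y_n[F]-c-v\|<\delta$. We claim that there are configurations $(F',c',v',n')$, with $n'>n$ and $(F',c')$ arbitrarily close to $(F,c)$ in $X\times E$, such that

$$\operatorname{dist}(y_n[F'],Y[F'])>\rho-\delta .\tag{2.5}$$

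Choose a finite union of closed cubes $Q\subset U\cap\{v\ne0\}$ with $\|v\|_{L^2(Q)}>\rho$. On $Q$ we have $|v|+\gamma\le\varrho(c)$ for some $\gamma>0$. Let $M$ be large and $\tau=M^{-2}<\gamma^2/2$. There is a smooth divergence-free field $w$, supported in $Q$, with

$$\|w\|>\rho,\qquad|w|^2\le|v|^2+\tau,\qquad|v\cdot w|\le\tau .\tag{2.6}$$

To construct it, subdivide $Q$ into small cubes. On the cube with center $x_i$, apply Lemma 2.1 with $\nu=v(x_i)$ and $\psi=\chi\xi$, where $\xi\perp\nu$ and $|\xi|=|\nu|$. This uses $d\ge2$. The cutoff $\chi$ has values in $[0,1]$, is supported inside the cube, and equals $1$ on most of it. The profile $s$ has a short period, satisfies $|s|\le1$, and has $|s|=1$ on most of a period. The sum of these fields satisfies (2.6).

Put $t_i=i\pi/(2M)$ and

$$q_i=c+(\cos t_i)v+(\sin t_i)w\quad(0\le i\le M),\qquad q_{M+1}=c .$$

On $Q$ we have $|q_i-c|^2\le|v|^2+2\tau<\varrho(c)^2$. Off $Q$, the point $q_i$ lies between $c$ and $c+v$. So all the $q_i$ are admissible for $F$, and $|w|<\varrho(c)$ throughout $D$.

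We check (2.3) with $2\tau$ in place of $\tau$. For $i\le j\le M$, both $q_j-q_i$ and $h_i$ are combinations of $-v$ and $w$ with coefficients in $[0,1]$. Their product is thus at least $-2\tau$. For $j=M+1$, write $h_i=-\beta_1v+\beta_2w$. Then

$$(c-q_i)\cdot h_i\ge(\beta_1\cos t_i-\beta_2\sin t_i)|v|^2-2\tau=\Big(1-\cos\frac\pi{2M}\Big)|v|^2-2\tau\ge-2\tau .$$

Since $|h_i|\le3\pi/(2M)$, the loss $\sum_{i<M}\|h_i\|^2+4M\tau|D|$ in Lemma 2.3 is $O(1/M)$. Apply that lemma. Then apply Lemma 2.2 to the two resulting fields, with $h=-v$.

We obtain $F'$, $n'$ and admissible fields $c'+v'$ and $c'$, as close as we wish to $c+w$ and $c$. For large $M$ and small tolerances, they satisfy (2.4). By (2.2) and (2.6), we can also ensure that $\langle y-c,v\rangle\le2\tau|D|$ for all $y\in Y[F']$. For such $y$ and large $M$,

$$\|c+v-y\|\ge\|v\|-2\tau|D|/\|v\|>\rho .$$

If $F'$ is close enough to $F$, then $\|y_n[F']-c-v\|<\delta$. This proves (2.5).

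By lower semicontinuity, (2.5) holds on a closed ball of $X$ about $F'$. Repeat the claim inside this ball, and continue. We get nested balls whose radii tend to $0$, and we take the changes of $c$ summable with sum below $\eta$. The common point $F_\infty$ of the balls satisfies (2.5) for infinitely many indices. The fields $c$ converge to a point of $Y[F_\infty]$, and the solution is $u(g_*)$ by continuity. ∎

The first main result is a lower bound.

**Theorem 2.1** *Let $N$ be any norm, suppose that (1.2) fails, and consider a dissipative method that starts at zero. Let $0<\rho_1<\rho_2<\frac12\varrho(0)|\Omega|^{1/2}$. There is $F\in\Lambda$, of arbitrarily small norm and with compact support in $\Omega$, such that $g=BF$ satisfies*

$$u(g)=0,\qquad\operatorname{dist}(0,Y(g))\le\rho_2,\qquad\limsup_n\operatorname{dist}(y_n,Y(g))\ge\rho_1 .$$

*For algorithm (2.1) with $y_0=0$, this gives*
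$$\rho_1\le\operatorname{dist}(y_n,Y(g))\le\rho_2\qquad\text{for every }n\ge0 .$$

*Proof.* Lemma 2.1 provides a divergence-free $v\in C_c^\infty(\Omega;\mathbb R^d)$ with $\max|v|<\varrho(0)/2$ and $\rho_1<\|v\|<\rho_2$. Take $g_*=0$, $b=0$ and $\operatorname{supp}v\subset D\Subset\Omega$. Choose $\rho<\|v\|$ and $\delta>0$ with $\rho-\delta=\rho_1$. Since $\varrho(-v)\ge\varrho(0)-|v|>|v|$, the quadruple $(0,-v,v,0)$ is a configuration. Apply Lemma 2.4 with $\eta<\rho_2-\|v\|$. For (2.1), the distance to $Y(g)$ is nonincreasing, which gives the last assertion. ∎

The failure is not confined to the zero solution or to the zero starting point.

**Theorem 2.2** *For any norm $N$, any $y_0\in E$ and any $\lambda>1/(2\alpha)$, the data $g$ for which the multipliers of (2.1) do not converge strongly are dense in $V$.*

*Proof.* Fix $p,\omega$ for which (1.2) fails. Let $g\in V$, $u=u(g)$ and $y\in Y(g)$. We may assume that $0\in\Omega$, and we write $B_r=B_r(0)$.

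By a cutoff and Poincaré's inequality, there is $u'\in V$, constant on $B_{2r}$ and equal to $u$ outside $B_{3r}$, with $\|u'-u\|\le C\|\nabla u\|_{L^2(B_{3r})}$. Choose $y'\in T(\nabla u')$ such that $y'=y$ outside $B_{3r}$, $y'=0$ on $D=B_r$, and $y'(x)\in\partial N(x)$ on the shell $B_{2r}\setminus B_r$. Then $g_*=Au'+By'$ tends to $g$ as $r\to0$. If $y_n(g_*)$ does not converge strongly, $g_*$ is the required datum. So suppose that $y_n(g_*)\to y''$.

On the shell, $(y''-y')\cdot x\le0$. Testing $\operatorname{div}(y''-y')=0$ with $\min(r,(2r-|x|)_+)$ shows that equality holds almost everywhere there. Multiplying $y''-y'$ by radial cutoffs that vary only in the shell, we see that $v_0=1_Dy''$ is divergence-free in $\mathbb R^d$. Hence $b=y''-v_0$ belongs to $Y(g_*)$ and vanishes on $D$. By Lemma 2.4, it suffices to find configurations with $F$ arbitrarily small.

If $v_0=0$, take $(0,b-v,v,n)$, where $v\in C_c^\infty(D;\mathbb R^d)$ is nonzero, uniformly small and divergence-free, $\delta<\rho<\|v\|$, and $n$ is large.

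Otherwise put $t=\varrho(0)/2$. By shrinking and mollifying $v_0$, find a divergence-free $v\in C_c^\infty(D;\operatorname{int}Z)$ and numbers $\delta,\rho$ with $\|v-v_0\|<\delta<\rho<t\|v\|$. The fields
$$q_i=b+\big(1-i(1-t)/M\big)v\quad(0\le i\le M),\qquad q_{M+1}=b$$
satisfy (2.3) with $\tau=0$, and $|tv|<\varrho(0)$. For large $n$ and $M$, Lemma 2.3 yields the configuration. ∎

For the converse we need three more lemmas. Call $x$ *regular* for $F\in L^2$ if for every $\varepsilon>0$ there is $r_0>0$ such that

$$\Big|\int F\cdot\nabla\zeta\Big|\le\varepsilon\big(r^{d-1}\|\zeta\|_\infty+\|\nabla\zeta\|_1\big)\qquad\big(r\le r_0,\ \zeta\in C_c^\infty(B_r(x))\big).\tag{2.7}$$

By mollification, (2.7) extends to bounded $H^1$ functions with compact support in the ball. For fixed $\varepsilon$ and $r_0$, the points satisfying it form a closed set.

**Lemma 2.5** *If (1.2) holds and $F\in\Lambda$, then almost every point is regular for $F$.*

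*Proof.* If $p=1$, then $F\in BV$. Thus $\operatorname{div}F$ is a measure, and $|\operatorname{div}F|(B_r(x))=O(r^d)$ for almost every $x$. This implies (2.7).

Let $p>1$. Let $\kappa_j$ be a standard even mollifier at scale $2^{-j}$, and put $F_j=(\kappa_{j+1}-\kappa_j)*F$. Then $\|F_j\|_p\le2\omega(2^{-j})$. By (1.2), the numbers $c_j=2^{j/p}\omega(2^{-j})$ are summable. Hence

$$H=\sum_{j\ge0}c_j\,|F_j|^p/\omega(2^{-j})^p\in L^1 .$$

Let $x$ be a Lebesgue point of $F$ and $H$, and let $2^{-m}\le r<2^{1-m}$. Normalize $\zeta$ so that the bracket in (2.7) equals $1$. In $L^2$ we have

$$F=\kappa_m*\kappa_m*F+\sum_{j\ge m}(\kappa_{j+1}+\kappa_j)*F_j .$$

The first term contributes at most $\sup_{B_r(x)}|\kappa_m*\kappa_m*F-F(x)|$ to the integral in (2.7). This tends to $0$ with $r$.

For $j\ge m$, the field $(\kappa_{j+1}+\kappa_j)*\nabla\zeta$ is supported in $B_{2r}(x)$. Its $L^1$ norm is at most $2$ and its supremum is at most $C2^jr^{1-d}$. Its $L^{p/(p-1)}$ norm is therefore at most $C(2^jr^{1-d})^{1/p}$. By Hölder's inequality, the series contributes at most

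$$Cr^{(1-d)/p}\sum_jc_j\frac{\|F_j\|_{L^p(B_{2r}(x))}}{\omega(2^{-j})}\le C\Big(r^{1-d}\int_{B_{2r}(x)}H\Big)^{1/p}=O(r^{1/p}).\qquad∎$$

In the next two lemmas, $g=BF$, $u=u(g)$, $y\in Y=Y(g)$ and $\sigma=y+a(\cdot,\nabla u)$. Thus $\operatorname{div}\sigma=\operatorname{div}F$ in $\Omega$. We write $J(\xi)=N(\xi)-y\cdot\xi$, omitting the variable $x$. This function is nonnegative and $2$-Lipschitz in $\xi$.

Given $\gamma>0$, let $\varepsilon=\varepsilon(d,\gamma)$ be the number fixed in the next proof. A measurable set $G$ is *good* if, for some $\gamma,r_0>0$, its diameter is at most $r_0/4$ and each $x\in G$ has these properties:

- $B_{r_0}(x)\subset\Omega$, and $x$ is a Lebesgue point of $u$;
- $\sigma(x)=y(x)$ and $\varrho(y(x))\ge\gamma$;
- (2.7) holds, and $\int_{B_r(x)}|\sigma-\sigma(x)|\le\varepsilon r^d$ for $r\le r_0$.

**Lemma 2.6** *If $G$ is good, there is $C_0$ such that, for all $\varphi\in C_c^\infty(\Omega)$ and with $j=J(\nabla\varphi)$,*
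$$|\varphi(x)-\varphi(x')|\le C_0|x-x'|\big(\mathcal Mj(x)+\mathcal Mj(x')\big)\qquad(x,x'\in G).$$

*Proof.* For $t>0$ put $\psi=\varphi+tu$ and $k=(N(\nabla\psi)-\sigma\cdot\nabla\psi)_+$, extended by zero. We first prove the inequality for $\psi$ and $k$.

Let $x\in G$ and $r\le r_0/2$. Consider medians of $\psi$ on $B_r(x)$ and on a ball of radius $r/2$ contained in it. Label them so that $m_1\le m_2$. Set $\tilde\psi=\min((\psi-m_1)_+,m_2-m_1)$. Let $\chi\in C_c^\infty(B_{2r}(x);[0,1])$ equal $1$ on $B_r(x)$, with $|\nabla\chi|\le2/r$, and put $P=\int\chi|\nabla\tilde\psi|$.

Each of the sets $\{\psi\le m_1\}$ and $\{\psi\ge m_2\}$ fills at least a fraction $2^{-d-1}$ of $B_r(x)$. Poincaré's inequality therefore gives $(m_2-m_1)r^{d-1}\le C_dP$. Since $N(\xi)-\sigma(x)\cdot\xi\ge\gamma|\xi|$,

$$\begin{aligned}\int_{B_{2r}(x)}k&\ge\int\chi\big(N(\nabla\tilde\psi)-\sigma\cdot\nabla\tilde\psi\big)\\&\ge\gamma P-\int F\cdot\nabla(\chi\tilde\psi)+\int\tilde\psi\,(\sigma-\sigma(x))\cdot\nabla\chi\ \ge\ (\gamma-C_d'\varepsilon)P .\end{aligned}$$

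Fix $\varepsilon=\gamma/(2C_d')$. Then $m_2-m_1\le Cr\,\mathcal Mk(x)$.

Medians converge at Lebesgue points. Summing over dyadic radii, we find that any median on $B_r(x)$ is within $2Cr\,\mathcal Mk(x)$ of $\psi(x)$. For $r=|x-x'|$ we have $B_r(x')\subset B_{2r}(x)$, and so

$$|\psi(x)-\psi(x')|\le C_0|x-x'|\big(\mathcal Mk(x)+\mathcal Mk(x')\big),\tag{2.8}$$

with $C_0=C_0(d,\gamma)$. Since $J(\nabla u)=0$,

$$k\le j+\big(\alpha'|\nabla u||\nabla\varphi|-t\alpha|\nabla u|^2\big)_+\le j+\frac{\alpha'^2\|\nabla\varphi\|_\infty^2}{4\alpha t}.$$

Taking $\varphi=0$ in (2.8) shows that $u$ is constant on $G$. For general $\varphi$, the left side of (2.8) is thus $|\varphi(x)-\varphi(x')|$. Let $t\to\infty$. ∎

**Lemma 2.7** *If $G$ is good, there are $\delta,C>0$ such that*
$$\operatorname{dist}(y+w,Y)^2\le C\|Bw\|\qquad\text{whenever }|w|\le\delta1_G .$$

*Proof.* Let $L=5\cdot3^d$, and choose $\delta\le\gamma$ with $\delta(2+2C_0L)\le1$. Then $y+w\in K$, so $h=y+w-P_Y(y+w)$ satisfies $|h|\le2$. As $K$ is convex and weakly compact, the minimax theorem gives

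$$\max_{z\in Y}\langle z-y,h\rangle=\inf_{\varphi\in C_c^\infty(\Omega)}\max_{z\in K}\langle z-y,h+\nabla\varphi\rangle=\inf_\varphi\int J(h+\nabla\varphi).$$

The left side equals $\langle w-h,h\rangle$. Hence

$$\|h\|^2=\sup_\varphi\int_\Omega\big(w\cdot h-J(h+\nabla\varphi)\big).\tag{2.9}$$

Fix $\varphi$, and put $j=J(\nabla\varphi)$ and $O=\{\mathcal Mj>L\}$. By Lemma 2.6, $\varphi$ is $2C_0L$-Lipschitz on $G\setminus O$. Extend this restriction to a function $\psi$ on $\mathbb R^d$ with the same constant, and set

$$I=w\cdot(h+\nabla\psi)-J(h+\nabla\varphi).$$

Off $G$ we have $I\le0$, because $w=0$. Almost everywhere on $G\setminus O$ we have $I\le0$, because $\nabla\psi=\nabla\varphi$ and $y+w\in Z$. On $O\cap\Omega$,
$$I\le\delta(2+2C_0L)+4-j\le5-j.$$
By (1.3), it follows that $\int_\Omega I\le0$.

The integral in (2.9) is therefore at most $-\langle w,\nabla\psi\rangle$. Fix $x_0\in\Omega$ and $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $\overline G$. Then
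$$-\langle w,\nabla\psi\rangle=-\langle Bw,\chi(\psi-\psi(x_0))\rangle_V\le C\|Bw\|,$$
with $C$ independent of $\varphi$ and $w$. ∎

These estimates show that the hypothesis of Theorem 2.1 is exact for differentiable norms.

**Theorem 2.3** *Let $N$ be differentiable away from the origin. If (1.2) holds, the multipliers of every dissipative method converge strongly for every $g=BF$ with $F\in\Lambda_p^\omega$. For a dissipative method that starts at zero, (1.2) is also necessary for this conclusion.*

*Proof.* Necessity is Theorem 2.1. Assume (1.2), let $y$ be the weak limit of $y_n$, and put $w_n=y_n-y$. For $n\ge1$ we have $|w_n|\le2$. Also $w_n\rightharpoonup0$ and $Bw_n\to0$.

On $S=\{y\in\partial Z\}$ choose a measurable $\xi$ with $N(\xi)=y\cdot\xi=1$. The functions $-w_n\cdot\xi$ are nonnegative, and their integrals over $S$ tend to $0$. By strict convexity, $y(x)$ is the only maximizer of $z\cdot\xi(x)$ over $Z$. Hence every subsequence of $w_n$ has a further subsequence that tends to $0$ almost everywhere on $S$. So $w_n\to0$ in $L^2(S)$.

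Almost everywhere outside $S$ we have $\nabla u=0$, and thus $\sigma=y$. By Lemma 2.5 and Lebesgue's theorem, $\Omega\setminus S$ is covered, up to a null set, by countably many good sets. Since $|w_n|\le2$, it suffices to prove that $\|1_Gw_n\|\to0$ for each good $G$.

For $\chi\in C_c^\infty(\Omega)$ and $v\in V$,
$$\langle B(\chi w_n),v\rangle_V=\langle Bw_n,\chi v\rangle_V-\int v\,w_n\cdot\nabla\chi .$$
Rellich's theorem shows that $B(\chi w_n)\to0$. Approximating $1_G$ by $\chi$ in $L^2$, we get $B(1_Gw_n)\to0$. By Lemma 2.7, there are $q_n\in Y(g)$ with

$$\big\|y-q_n-\tfrac\delta21_Gw_n\big\|\to0 .$$

In particular, $y-q_n\rightharpoonup0$. Let $l=\lim_k\mathcal E_k(y)$. For $k\ge m$, expanding $\mathcal E_k(q_n)\le\mathcal E_m(q_n)$ about $y$ yields

$$2\langle z_k-y,y-q_n\rangle\le\mathcal E_m(y)-l+2\langle z_m-y,y-q_n\rangle .$$

This inequality passes to convex combinations of the $z_k$. By (b), it holds with $y_n$ in place of $z_k$, up to an error that tends to $0$. Letting $n\to\infty$ gives
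$$\delta\limsup_n\|1_Gw_n\|^2\le\mathcal E_m(y)-l.$$
Now let $m\to\infty$. ∎

## 3 Application to Bingham flow solvers

Take $N=|\cdot|$ and $a(x,\xi)=\xi$, so that $A=I$. We show that two standard solvers are dissipative and start at zero.

The alternating direction method of Gabay and Mercier [14], with $r>0$ and $y_0=s_0=0$, is

$$\begin{cases}(1+r)u_{n+1}=g-By_n+rBs_n,\\ y_{n+1}=P_K(y_n+r\nabla u_{n+1}),\\ s_{n+1}=\nabla u_{n+1}+(y_n-y_{n+1})/r.\end{cases}\tag{3.1}$$

It satisfies $y_n\in T(s_n)$. Put $u=u(g)$, $z_n=y_n+r(s_n-\nabla u)$ and $e_n=0$. For $y\in Y(g)$, substitution gives $z_n-z_{n+1}=r(s_n-\nabla u_{n+1})$ and

$$\langle z_n-z_{n+1},z_{n+1}-y\rangle=r\langle s_n-\nabla u,y_n-y\rangle+r\|u_{n+1}-u\|^2 .$$

Since $T$ is monotone,
$$\|z_{n+1}-y\|^2+r^2\|s_n-\nabla u_{n+1}\|^2+2r\|u_{n+1}-u\|^2\le\|z_n-y\|^2 .$$
This proves (a). It also shows that $u_n\to u$ and $s_n\to\nabla u$, which give (b) and (c).

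FISTA [4] was brought to viscoplasticity in [19]. Apply it to $\Phi(y)=\frac12\|g-By\|^2$ on $K$, with $\hat y_1=y_0=0$, $t_1=1$ and $t_{n+1}=\frac12\big(1+\sqrt{1+4t_n^2}\big)$:

$$\begin{cases}y_n=P_K\big(\hat y_n+\nabla(g-B\hat y_n)\big),\\ \hat y_{n+1}=y_n+\frac{t_n-1}{t_{n+1}}(y_n-y_{n-1}).\end{cases}\tag{3.2}$$

For $n\ge1$ put $z_n=y_{n-1}+t_n(y_n-y_{n-1})$ and $e_n=2t_n^2(\Phi(y_n)-\min_K\Phi)$. Lemma 4.1 of [4], whose proof holds in Hilbert space, states that $\|z_n-y\|^2+e_n$ is nonincreasing for every minimizer $y$. This is (a).

Property (b) follows from $y_n=(1-1/t_n)y_{n-1}+z_n/t_n$ and $\sum1/t_n=\infty$. For $y\in Y(g)$ we have $\|B(y_n-y)\|^2\le e_n/t_n^2\to0$, which gives (c). All iterates vanish when $g=0$. After a shift of the index, (3.2) is therefore dissipative and starts at zero.

**Corollary 3.1** *Consider (2.1) with $y_0=0$, or (3.1), or (3.2).*

i) *Let $0<s<1$, $1<p<\infty$ and $1\le q\le\infty$. The stresses $y_n$ converge strongly for all $F\in L^2\cap B^s_{p,q}(\mathbb R^d)$ if and only if $s>1/p$, or $s=1/p$ and $q=1$.*

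ii) *Let $0\le s\le1$. They converge strongly for all forces in $H^{-s}(\Omega)$, the space of restrictions of $H^{-s}(\mathbb R^d)$, if and only if $s<1/2$.*

*Proof.* Let $\omega_F$ be the $L^p$ modulus of continuity of $F\in L^p$. Membership in $B^s_{p,q}$ means that $t^{-s}\omega_F(t)\in L^q((0,1),dt/t)$. In the stated range, $\omega_F$ satisfies (1.2). So does its least concave majorant on $[0,1]$, which is at most $2\omega_F$. Theorem 2.3 applies.

Outside that range, take $\omega(t)=t^{1/p}/\log(1/t)$ near $0$, and constant afterwards. Then (1.2) fails and $\Lambda_p^\omega\subset B^s_{p,q}$. Theorem 2.1 applies, and i) follows.

For ii), take $p=q=2$. If $F\in H^{1/2}$, then $\operatorname{div}F\in H^{-1/2}$, which gives failure for $s\ge1/2$. If $0<s<1/2$, every force in $H^{-s}(\Omega)$ equals $-\operatorname{div}F$ on $\Omega$ for some $F\in H^{1-s}(\mathbb R^d)$. To see this, extend the force with compact support, solve Poisson's equation and cut off the gradient. The case $s=0$ follows by inclusion. ∎

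For these problems, then, the weak convergence in [18] improves to strong convergence on exactly the classes $\Lambda_p^\omega$ described by (1.2). When $\lambda=1$ and $u(g)=0$, algorithm (2.1) alternates projections between $K$ and $\{y:\operatorname{div}y=\operatorname{div}F\}$. Theorem 2.1 thus exhibits Hundal's phenomenon for the unit ball of $L^\infty$ and a divergence constraint.

**Remark 3.1** *The datum in Theorem 2.1 may depend on the method and its step size. Theorems 2.1 and 2.2 cover the soft shrinkage rule of [18]. Theorem 2.3 does not, because its treatment of the set $S$ uses the strict convexity of $Z$. We do not know whether (1.2) is sufficient for that rule.*
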